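\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lema}[thm]{Lemma}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title[Conditional independence in DPPs, two points at a time]{Conditional independence in determinantal point processes, two points at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tadi\'c showed that, in a determinantal point process, four kinds of conditional independence are all equivalent to the vanishing of one block in a Schur complement of the kernel. We deduce this from a $2\times2$ determinant and a telescoping product, without eigenvalues, matrix square roots or any determinant inequality. We also obtain his graphical criterion for $L$-ensembles directly from the definition.
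\end{abstract}
\maketitle

Kulesza and Taskar \cite[\S7.3]{KT} asked for a simple description of the conditional independencies of a determinantal point process (DPP). Tadi\'c \cite{T} gave two answers:
\begin{itemize}
\item a necessary and sufficient condition in terms of a Schur complement of the kernel \cite[Theorem 16, Proposition 17]{T};
\item a sufficient condition in terms of separation in the graph of an $L$-ensemble \cite[Theorems 28 and 29, Proposition 30]{T}.
\end{itemize}
Sadeghi and Rinaldo \cite{SR} later developed the subject further, taking the key determinantal step from \cite{T}.\vspace{0.2cm}

This note gives simpler, self-contained proofs of both answers at full strength (Theorems \ref{thm:main} and \ref{thm:graph}). The idea behind the first is that the dependence between two sets is a product of dependencies between two points. These all go in the same direction, so they cannot cancel. The origins of the ingredients are given in Section \ref{sec:comp}.

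\section{The model}

Let $\cY=\{1,\ldots,N\}$. For an $N\times N$ matrix $M$, let $M_{AB}$ be the submatrix with rows in $A$ and columns in $B$, and let $M_A=M_{AA}$. The empty determinant is $1$. A random subset $\bY$ of $\cY$ is a \textbf{DPP} with \textbf{kernel} $K$ if
$$\Pr(A\subset\bY)=\det K_A\qquad\text{for all }A\subset\cY.$$
As in \cite{T}, $K$ is real and symmetric, and $0\prec K\prec I$. We put $\bY_A=\bY\cap A$.\vspace{0.2cm}

If $M$ is symmetric and $M_S$ is invertible, the \textbf{Schur complement} is the symmetric matrix
$$M^S=M_{S^c}-M_{S^cS}M_S^{-1}M_{SS^c},\qquad M^\emptyset=M.$$
We write $M^S_{AB}$ for $(M^S)_{AB}$. For $T$ disjoint from $S$, subtracting $M_{TS}M_S^{-1}$ times the rows in $S$ from the rows in $T$ gives
\begin{equation}\label{eq:schur}
\det M_{S\cup T}=\det M_S\,\det M^S_T.
\end{equation}

To treat present and absent points alike, choose a set $Z\subset\cY$, with indicator vector $z$, and exchange presence and absence on $Z$. Put
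$$\bX=\bY\,\triangle\,Z,\qquad M=K-\operatorname{diag}(z),\qquad \eps(T)=(-1)^{|T\cap Z|}.$$

\begin{lema}\label{lem:model}
For disjoint $S,T\subset\cY$ we have $\Pr(S\subset\bX)>0$ and
\begin{equation}\label{eq:cond}
\Pr(T\subset\bX\mid S\subset\bX)=\eps(T)\det M^S_T.
\end{equation}
\end{lema}

\begin{proof}
We have $(-1)^{z_i}\mathbf 1(i\in\bX)=\mathbf 1(i\in\bY)-z_i$. Multiply over $i\in S$, expand and take expectations. Since a determinant is linear in each row,
\begin{equation}\label{eq:prob}
\eps(S)\Pr(S\subset\bX)=\sum_{R\subset S}\det K_R\prod_{i\in S\setminus R}(-z_i)=\det M_S.
\end{equation}
Write a null vector of $M_S$ as $u+v$, with $u$ supported on $S\setminus Z$ and $v$ on $S\cap Z$. By symmetry of $M$,
$$0=(u-v)^TM_S(u+v)=u^TK_Su+v^T(I-K)_Sv,$$
so $u=v=0$. Hence \eqref{eq:prob} is nonzero. Now divide \eqref{eq:prob} for $S\cup T$ by \eqref{eq:prob} for $S$, and use \eqref{eq:schur}.
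\end{proof}

\section{Conditional independencies}

For disjoint $A,B,S\subset\cY$ consider the positive number
$$r(A,B\mid S)=\frac{\Pr(A\cup B\subset\bX\mid S\subset\bX)}{\Pr(A\subset\bX\mid S\subset\bX)\,\Pr(B\subset\bX\mid S\subset\bX)}.$$
It equals $1$ exactly when\footnote{Here $E\perp F\mid G$ means that $E$ and $F$ are independent under $\Pr(\,\cdot\mid G)$.} $(A\subset\bX)\perp(B\subset\bX)\mid(S\subset\bX)$.

\subsection{Two points}
For single points, $Z$ alone decides on which side of $1$ this ratio can lie.

\begin{lema}\label{lem:two}
For distinct $a,b\notin S$,
$$r(a,b\mid S)=1-\eps(\{a,b\})\,\frac{(M^S_{ab})^2}{\Pr(a\in\bX\mid S\subset\bX)\,\Pr(b\in\bX\mid S\subset\bX)}.$$
\end{lema}

\begin{proof}
Apply \eqref{eq:cond} to $T=\{a\}$, $\{b\}$ and $\{a,b\}$, and use
$\det M^S_{\{a,b\}}=M^S_{aa}M^S_{bb}-(M^S_{ab})^2$.
\end{proof}

\subsection{Two sets}
We can now prove the main theorem of \cite{T}.

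\begin{thm}[Tadi\'c]\label{thm:main}
Let $\bY$ be a DPP with kernel $0\prec K\prec I$, and let $A,B,C\subset\cY$ be disjoint. The following are equivalent:
\begin{enumerate}[(a)]
\item $(A\subset\bY)\perp(B\subset\bY)\mid(C\subset\bY)$;
\item $(A\subset\bY)\perp(B\cap\bY=\emptyset)\mid(C\subset\bY)$;
\item $(A\cap\bY=\emptyset)\perp(B\cap\bY=\emptyset)\mid(C\subset\bY)$;
\item $\bY_A\perp\bY_B\mid(C\subset\bY)$;
\item $K^C_{AB}=0$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $A$ and $B$ are nonempty. We only use sets $Z\subset A\cup B$. For these, $(C\subset\bX)$ is the event $(C\subset\bY)$. Also $M^C_{AB}=K^C_{AB}$, because $M$ and $K$ differ only in diagonal entries outside $C$.\vspace{0.1cm}

Assume (e). Then $M^C_{A\cup B}$ is block diagonal, so by \eqref{eq:cond} the events $(A\subset\bX)$ and $(B\subset\bX)$ are independent given $(C\subset\bY)$. These are the events $(\bY_A=A\setminus Z)$ and $(\bY_B=B\setminus Z)$. As $Z\subset A\cup B$ is arbitrary, (d) holds. Clearly (d) implies (a), (b) and (c).\vspace{0.1cm}

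Assume (a), (b) or (c). This says that $r(A,B\mid C)=1$ for $Z=\emptyset$, $Z=B$ or $Z=A\cup B$, respectively. In each case $\eps(\{a,b\})$ is the same for all $a\in A$ and $b\in B$. List $A=\{a_1,\ldots,a_m\}$ and $B=\{b_1,\ldots,b_n\}$ in any order, and for $0\le i\le m$, $0\le j\le n$ put
$$S_{ij}=C\cup\{a_1,\ldots,a_i\}\cup\{b_1,\ldots,b_j\},\qquad p_{ij}=\Pr(S_{ij}\subset\bX).$$
Telescoping in both indices gives
\begin{equation}\label{eq:tel}
\begin{split}
r(A,B\mid C)=\frac{p_{mn}\,p_{00}}{p_{m0}\,p_{0n}}
&=\prod_{i=1}^m\prod_{j=1}^n\frac{p_{ij}\,p_{i-1,j-1}}{p_{i,j-1}\,p_{i-1,j}}\\
&=\prod_{i=1}^m\prod_{j=1}^n r(a_i,b_j\mid S_{i-1,j-1}).
\end{split}
\end{equation}
By Lemma \ref{lem:two}, these positive factors are either all at most $1$ or all at least $1$. Their product is $1$, so each of them is $1$. In particular $r(a_1,b_1\mid C)=1$, and Lemma \ref{lem:two} gives $K^C_{a_1b_1}=M^C_{a_1b_1}=0$. Since $a_1\in A$ and $b_1\in B$ were arbitrary, (e) holds.
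\end{proof}

\noindent\emph{Remark.} If $Z$ splits $A$ or $B$, the factors in \eqref{eq:tel} can lie on both sides of $1$ and cancel. This explains the counterexample after Proposition 12 of \cite{T}. In our notation it has $A=\{1,2\}$, $B=\{3\}$, $C=\emptyset$ and $Z=\{2\}$, and the two factors are $2/3$ and $3/2$.

\section{Comparison to earlier proofs}\label{sec:comp}

The proof of Theorem \ref{thm:main} in \cite{T} also uses \eqref{eq:schur} and \eqref{eq:prob}, the latter quoted from \cite{KT}. It then needs the following steps:
\begin{itemize}
\item a proof, by a matrix square root and the spectral theorem, that $\det(U+V)=\det U$ forces $V=0$ when $U\succ0$ and $V\succeq0$ (Lemma~6 there);
\item the equality case of Fischer's inequality and, separately, its analogue for indefinite block matrices (Corollary 7);
\item one argument for each of (a)--(d) when $C=\emptyset$, the last of them passing to an $L$-ensemble (statements 8--11);
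\item a transfer to general $C$, which requires $0\prec K^C\prec I$.
\end{itemize}
Sadeghi and Rinaldo \cite[Lemma 4, Theorem 1]{SR} replace the passage to an $L$-ensemble by an induction on the number of absent points, and quote the equivalence of (a) and (e) from \cite{T}. In the proof above, the first two steps give way to Lemma \ref{lem:two} and \eqref{eq:tel}. Conditions (a), (b) and (c) are handled by one argument, for every $C$ at once. The only property of $M^S$ that it needs, beyond \eqref{eq:cond}, is symmetry.\vspace{0.2cm}

The individual ingredients are classical. The passage from $\bY$ to $\bY\triangle Z$ is Kerov's complementation principle \cite[Appendix]{BOO}. Conditioning by Schur complements is standard \cite{KT,T}, as is the invertibility of quasidefinite matrices such as $M_S$ \cite{V}. Lemma \ref{lem:two} is the $2\times2$ case of Sylvester's identity. Its use in proving Hadamard--Fischer inequalities goes back to Gantmacher, Krein and Koteljanskii (see \cite{C}), and it is also basic to Gaussian conditional independence \cite{BDKS}. The telescoping is the usual passage from local to global submodularity \cite[\S44.1]{Sch}, or from elementary to general independence statements \cite{St}.\vspace{0.2cm}

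What we add is the way these are combined. Only the signs of pairs in $A\times B$ matter, so one product covers both the definite and the indefinite case, and its first factor already displays an arbitrary entry of $K^C_{AB}$.

\section{The graph of an $L$-ensemble}

Let $L\succ0$ be a real symmetric $N\times N$ matrix. The process $\bY$ is the \textbf{$L$-ensemble} with kernel $L$ if $\Pr(\bY=S)$ is proportional to $\det L_S$. The graph $G_L$ on $\cY$ joins distinct $i$ and $j$ when $L_{ij}\neq0$.\vspace{0.2cm}

In \cite{T} the next theorem is reached through the Schur complement criterion, an auxiliary Gaussian vector and the Hammersley--Clifford theorem. It is enough to factor a block diagonal determinant, as is done for $K$ in \cite[Lemma 5]{SR}.

\begin{thm}[Tadi\'c]\label{thm:graph}
Let $\bY$ be the $L$-ensemble with kernel $L$, and let $A_1,\ldots,A_n,C,D\subset\cY$ be disjoint. Suppose that every path in $G_L$ between two different sets $A_i$ meets $C$. Then $\bY_{A_1},\ldots,\bY_{A_n}$ are mutually independent given the event $E=(C\cap\bY=\emptyset,\ D\subset\bY)$.
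\end{thm}

\begin{proof}
Note that $\Pr(E)\ge\Pr(\bY=D)>0$. Let $V_1,\ldots,V_k$ be the connected components left when $C$ is deleted from $G_L$. For any sets $S_l\subset V_l$ the matrix $L_{S_1\cup\cdots\cup S_k}$ is block diagonal, so
$$\Pr(\bY_{V_1}=S_1,\ldots,\bY_{V_k}=S_k\mid E)=c\prod_{l=1}^k\mathbf 1(D\cap V_l\subset S_l)\det L_{S_l},$$
where $c$ does not depend on the $S_l$. Hence $\bY_{V_1},\ldots,\bY_{V_k}$ are independent given $E$. No component meets two of the sets $A_i$, so the $\bY_{A_i}$ are functions of disjoint groups of these variables.
\end{proof}

\section{Final remarks}

Identity \eqref{eq:tel} makes Theorem \ref{thm:main} quantitative. For $Z=\emptyset$, $B$ or $A\cup B$, dropping all factors but the first gives
$$|\log r(A,B\mid C)|\ \ge\ \max_{a\in A,\ b\in B}|\log r(a,b\mid C)|.$$

The strict inequalities $0\prec K\prec I$ served only to make probabilities positive. Suppose instead that $0\preceq K\preceq I$ and $\det K_C>0$, which allows projection kernels. Formula \eqref{eq:cond} still holds whenever $\Pr(S\subset\bX)>0$, so (e) implies (d) as before. Conversely, (d) implies (e), because the covariance of $\mathbf 1(a\in\bY)$ and $\mathbf 1(b\in\bY)$ given $(C\subset\bY)$ is $-(K^C_{ab})^2$. Each of (a), (b) and (c) still implies (e) if its two events have positive probability given $(C\subset\bY)$. Indeed, independence then gives $p_{ij}\ge p_{mn}>0$ for all $i,j$, and the argument with \eqref{eq:tel} applies unchanged.

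\end{document}
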